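\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathcal Z}
\newcommand{\U}{\mathcal U}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\textbf{The extended Bregman divergence in large frequency tables and the exact price of empty cells}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a misspecified discrete model, a minimum extended Bregman divergence estimator aims at the best fitting parameter, which depends on the true probabilities through their $k$-th powers. We ask how precisely any method can estimate this parameter when the number $S$ of cells grows with the sample size $n$. We consider smooth models with probabilities of order $1/S$, and neighbourhoods of a distribution with $m\to\infty$ empty cells whose other probabilities are of order $1/S$. Under non-degeneracy and growth conditions, the local minimax mean square error for a component of the parameter is asymptotically
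\[
\frac{v}{n}+\frac{\Lambda_k^2\,\gamma^2}{(4n\log m)^{2k}}.
\]
Here $v$ is the sandwich variance, $\gamma$ is the total sensitivity of the parameter to the empty cells, and $\Lambda_k$ is Bernstein's constant for the function $|\xi|^{2k}$, which vanishes exactly when $k$ is an integer. The bound is approached by minimizing the same divergence after transforming the cell counts. The method also gives the exact minimax constant for estimating power sums of order $0<k<1$, in the range where the risk is governed by bias and $n\gg S/\log S$.
\end{abstract}

\section{Introduction}

Robust procedures are meant for situations in which the model is not exactly true. A minimum divergence estimator then aims at the best fitting parameter, that is, the parameter of the model element closest to the true distribution. Its precision is usually reported through a sandwich variance. The choice of divergence determines the target as well as the estimator, and some targets may be harder to learn than others.

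Two classes of divergences are in common use. The chi-square type distances \cite{lindsay} contain the power divergences \cite{cr}, and the Bregman divergences contain the density power divergence (DPD) \cite{bhhj}. Basak and Basu \cite{bb} applied the Bregman form to the $k$-th powers of the densities. Their extended Bregman class contains the power divergences, the DPD, the S-divergences \cite{ghosh} and a new generalized S-Bregman (GSB) family. For a fixed discrete model and a fixed true distribution, they proved under regularity conditions that the minimum GSB divergence estimator is asymptotically normal with a sandwich variance. Later work treats continuous models \cite{bb2}, two-sample tests \cite{pyne}, and the trade-off between efficiency and breakdown in a related class \cite{roy}.

For $k=1$ the estimator is an M-estimator, and the number of cells plays no special role. For a non-integer $k$, the target is not a smooth function of a cell probability at zero, and the data cannot tell an impossible cell from a very rare one. Empty cells are known to hurt the minimum Hellinger distance estimator, and penalties have been designed to restore its efficiency when the model is true \cite{hb}. Our question is a different one. \emph{In a large table, how precisely can any method estimate the best fitting parameter, and how does the answer depend on the exponent?}

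The closest earlier results concern functionals of distributions on large alphabets. The sample size $S/\log S$ appears for the entropy in \cite{vv}. Minimax rates are known, up to constant factors, for the entropy \cite{wy,jvhw}, for power sums \cite{jvhw} and for several divergences \cite{hjw}. The contrast between integer and non-integer orders was found for the R\'enyi entropy in \cite{aost}. The main technique in this literature pairs polynomial approximation with priors that have matching moments, an idea going back to \cite{lns}. With it, Cai and Low \cite{cl} obtained Bernstein's constant as an exact minimax constant for the $\ell_1$ norm of a bounded normal mean. We know of no exact constant for the power sum problem of \cite{jvhw}, and of no minimax analysis of the best fitting parameter in large tables.

We keep the duality between approximation and priors from these papers, together with their Poissonization device. To obtain an exact constant, we replace polynomials on an interval by entire functions of exponential type in the square root of the expected count. Complex analysis has been used on Poisson mixtures before, notably in \cite{pw}.

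Section 2 describes the set-up and Section 3 constructs the estimator. Section 4 states the main theorem and its special cases, Section 5 treats power sums, and Section 6 concludes. The proofs are in the Appendix. Our contributions are the following.
\begin{enumerate}
\item Under the conditions of Section 2, we find the local minimax mean square error with its exact constant, for every exponent $k>0$. It is the sandwich term plus a term due to the empty cells.
\item We construct estimators that come arbitrarily close to this bound. They use a transformation of the counts that depends on neither the model nor the convex function generating the divergence.
\item For a non-integer exponent, we show that uniformly consistent estimation on a small fixed neighbourhood of a regular model density is possible exactly when $n\gg S/\log S$.
\item For power sums of order $0<k<1$, we sharpen the minimax rate of \cite{jvhw} to an asymptotic equality, when $n\gg S/\log S$ and the bias term of that rate dominates.
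\end{enumerate}

\section{The best fitting parameter in a large table}

Let $X_1,\dots,X_n$ be independent observations from a density $g$ on $\{1,\dots,S\}$. Let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be the model and $u_\theta=\nabla\log f_\theta$ its score function. For an exponent $k>0$ and a continuous, strictly convex $\psi$, the extended Bregman divergence of \cite{bb} is
\begin{equation}\label{div}
D(g,f)=\sum_{x}\Big\{\psi(g^k(x))-\psi(f^k(x))-\big(g^k(x)-f^k(x)\big)\psi'(f^k(x))\Big\}.
\end{equation}
The best fitting parameter $\theta^g$ minimizes $D(g,f_\theta)$, with ties broken in any fixed way. In terms of the weight $w(t)=k^2t^{2k-1}\psi''(t^k)$,
\begin{equation}\label{grad}
\nabla_\theta D(g,f_\theta)=\frac1k\sum_x w(f_\theta(x))\,f_\theta^{1-k}(x)\,\big(f_\theta^k(x)-g^k(x)\big)\,u_\theta(x).
\end{equation}
The GSB divergence with tuning parameters $(\alpha,\lambda,\beta)$ has
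\[
k=1+\lambda(1-\alpha),\qquad w(t)=(1+\alpha)t^\alpha+k^2\beta^2t^{2k-1}e^{\beta t^k}.
\]

We estimate $e^T\theta^g$ for a fixed vector $e$, when $g$ lies near a density $g_0$. Let $\Z=\{x:g_0(x)=0\}$ be the set of empty cells, and put $m=|\Z|$. Write $\theta_0=\theta^{g_0}$, $f=f_{\theta_0}$ and $u=u_{\theta_0}$, and define
\begin{gather*}
J=\nabla^2_\theta D(g_0,f_\theta)\big|_{\theta=\theta_0},\qquad
V=\Var_{g_0}\Big\{w(f(X))\Big(\frac{g_0(X)}{f(X)}\Big)^{k-1}u(X)\Big\},\\
v=e^TJ^{-1}VJ^{-1}e,\qquad
\gamma=\frac1k\sum_{x\in\Z}w(f(x))\,f^{1-k}(x)\,\big|e^TJ^{-1}u(x)\big|.
\end{gather*}
For the GSB family, $v$ is the sandwich variance in Theorem 1 of \cite{bb}. The contribution of a cell $x$ to $\gamma$ is the absolute derivative of $e^T\theta^g$ with respect to $g^k(x)$.

The number of cells, the model and $g_0$ may change with $n$. The objects $k,\psi,\Theta,e$ and the positive constants $c,C$ below do not. We use the following conditions.
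\begin{itemize}
\item[(A1)] $\Theta$ is a compact box and $c\le Sf_\theta(x)\le C$. The partial derivatives of $\log f_\theta(x)$ of orders $1,\dots,p+2$ are continuous and bounded by $C$.
\item[(A2)] On $(0,1]$, the weight $w$ is positive and has $p+1$ continuous derivatives, with $|t^iw^{(i)}(t)|\le Cw(t)$ for $i\le p+1$.
\item[(A3)] The point $\theta_0$ is at distance at least $c$ from the boundary of $\Theta$, we have $v\ge c$, and
\[
D(g_0,f_\theta)-D(g_0,f_{\theta_0})\ge c\,w(1/S)\,|\theta-\theta_0|^2\qquad(\theta\in\Theta).
\]
\item[(A4)] We have $c\le Sg_0(x)\le C$ for $x\notin\Z$, and $\gamma\ge c\,mS^{k-1}$.
\item[(A5)] With $L=(n\log m)/S$, we have $m\to\infty$, $L\to\infty$ and $S/m\le L^C$ for large $n$. If $k$ is an integer, then also $n/S\to\infty$.
\end{itemize}
Condition (A1) covers log-linear models with a fixed number of bounded covariates. Condition (A2) holds for every GSB divergence with $k>0$, provided that $\alpha>-1$, or that $\alpha=-1$ and $\beta\ne0$. In (A3), $w(1/S)$ is the natural scale of the divergence. The lower bounds on $v$ and $\gamma$ only exclude degeneracy, since upper bounds of the same order follow from the other conditions. For non-integer $k$, condition (A5) holds when $m\ge cS\to\infty$ and $n\gg S/\log S$. For any $k$, it holds when $m\to\infty$ and $n\ge S^{1+c}$.

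Put $r=\max(2,2k)$. The neighbourhoods and the minimax risk are
\[
\U(\eta)=\Big\{g:\sum_x|Sg(x)-Sg_0(x)|^r\le\eta m\Big\},\qquad
R_n(\eta)=\inf_{\hat\tau}\sup_{g\in\U(\eta)}E_g\big(\hat\tau-e^T\theta^g\big)^2 .
\]
The infimum is over all estimators, including randomized ones and those that use knowledge of $g_0$. A member of $\U(\eta)$ has at most $O(\eta m)$ empty cells outside $\Z$.

\section{Introducing a modified minimum divergence estimator}

An entire function $G$ has exponential type at most $a$ if $|G(z)|=O(e^{(a+\epsilon)|z|})$ for every $\epsilon>0$. Define
\begin{equation}\label{bern}
\Lambda_k=\inf\Big\{\sup_{\xi\in\mathbb R}\big||\xi|^{2k}-G(\xi)\big|:\ G\text{ entire of exponential type at most }1\Big\}.
\end{equation}
Clearly $\Lambda_k=0$ for integer $k$. By a theorem of Bernstein, $0<\Lambda_k<\infty$ for every other $k>0$, and $\Lambda_k$ is the limit of $j^{2k}$ times the error of best uniform approximation of $|\xi|^{2k}$ on $[-1,1]$ by polynomials of degree $j$; see \cite{lub}. In particular, $\Lambda_{1/2}=0.280169\ldots$ \cite{vc}.

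We need a nearly optimal $G$ whose error decays, and a dual object with light tails.

\begin{lemma}\label{approx}
Let $k$ be a non-integer and let $\delta>0$.
\begin{enumerate}
\item[(a)] There is an even entire function $G$ of exponential type, real on $\mathbb R$, such that $\sup_{\mathbb R}||\xi|^{2k}-G(\xi)|\le\Lambda_k+\delta$ and, for every $K>0$,
\[
|G(z)-z^{2k}|\le C_K(1+|z|)^{-K}e^{|\operatorname{Im}z|}\qquad(\operatorname{Re}z\ge0).
\]
\item[(b)] There is a signed measure $\nu$ on $\mathbb R$, with total variation $\|\nu\|\le1$ and finite absolute moments of all orders, such that
\[
\int e^{it\xi}\,d\nu(\xi)=0\quad(|t|\le1),\qquad \int|\xi|^{2k}\,d\nu(\xi)\ge\Lambda_k-\delta .
\]
\end{enumerate}
\end{lemma}

Fix $\delta\in(0,1)$, and write the function in part (a) as $G(z)=\sum_ic_iz^{2i}$. For integer $k$, take $G(z)=z^{2k}$. Define a transformation of counts by
\begin{equation}\label{phi}
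\phi(j)=\sum_{i=0}^{j}c_i\,\sigma^{2i-2k}\,j(j-1)\cdots(j-i+1),\qquad \sigma^2=4(1-\delta)\log m .
\end{equation}
For integer $k$, this is the $k$-th falling factorial.

Let $n'=n-n^{2/3}$, and draw $N$ from the Poisson distribution with mean $n'$, independently of the data. If $|N-n'|>n^{2/3}$, return any fixed point of $\Theta$. Otherwise let $N_x$ be the count of cell $x$ among the first $N$ observations, and let $\hat\theta_\delta$ minimize
\begin{equation}\label{est}
\sum_x\Big\{\Big(f_\theta^k(x)-\frac{\phi(N_x)}{N^k}\Big)\psi'(f_\theta^k(x))-\psi(f_\theta^k(x))\Big\}.
\end{equation}
The random sample size serves only to make the counts independent. Averaging over $N$ removes the randomization without increasing the risk.

With $\phi(j)=j^k$ and $N=n$, criterion (\ref{est}) gives the usual minimum divergence estimator. The part of (\ref{div}) that involves $\theta$ is linear in $g^k$, which is why one transformation serves every $\psi$ and every model. The estimator uses $g_0$ only through $\log m$. When $\log m\sim\log S$, one may use $\log S$ in (\ref{phi}), with no change in the proofs.

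\section{Asymptotic minimax properties}

\begin{theorem}\label{main}
Assume (A1)--(A5), and put
\begin{equation}\label{rho}
\rho_n^2=\frac vn+\frac{\Lambda_k^2\,\gamma^2}{(4n\log m)^{2k}} .
\end{equation}
\begin{enumerate}
\item[(i)] For every $\eta>0$, $\liminf_n R_n(\eta)/\rho_n^2\ge1$.
\item[(ii)] For every $\epsilon>0$ there is a $\delta>0$ such that, for every sequence $\eta_n\to0$,
\[
\limsup_n\ \rho_n^{-2}\sup_{g\in\U(\eta_n)}E_g\big(e^T\hat\theta_\delta-e^T\theta^g\big)^2\le1+\epsilon .
\]
\end{enumerate}
Consequently $R_n(\eta_n)\sim\rho_n^2$ whenever $\eta_n\to0$ sufficiently slowly.
\end{theorem}

The factor $4\log m$ has a simple interpretation. On the square root scale, Poisson noise resembles normal noise of variance $1/4$, which damps an oscillation of frequency $\sigma$ by $e^{-\sigma^2/8}$. An average over $m$ cells resolves amplitudes down to $m^{-1/2}$. The visible frequencies therefore satisfy $\sigma^2<4\log m$, and they approximate $|\xi|^{2k}$ with error $\Lambda_k\sigma^{-2k}$. Lemmas \ref{moments} and \ref{priors} in the Appendix are the rigorous forms of this description.

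Every fixed neighbourhood of a model density contains distributions with a positive fraction of empty cells. This gives the following consequence.

\begin{corollary}\label{cons}
Let $S\to\infty$, and suppose that (A1)--(A3) hold with $g_0=f_{\theta_0}$. Let $\eta>0$ be fixed and sufficiently small. Consider the minimax mean square error for $e^T\theta^g$ over
\[
\mathcal V(\eta)=\Big\{g:\sum_x|Sg(x)-Sf_{\theta_0}(x)|^r\le\eta S\Big\}.
\]
For non-integer $k$, it tends to zero if and only if $n\gg S/\log S$. For integer $k$, it tends to zero if $n\gg S^{1-1/k}$.
\end{corollary}

The usual estimator, based on relative frequencies, can fail to attain even the order of $\rho_n^2$.

\begin{proposition}\label{plug}
Assume (A1)--(A5) with $0<k<1$, $m\ge cS$, $n\gg S$ and $(S/n)^{2k}\gg1/n$. For every $\eta>0$ and all large $n$, the maximum mean square error of the usual minimum divergence estimator over $\U(\eta)$ is at least a positive constant times $(S/n)^{2k}$. Its ratio to $\rho_n^2$ therefore tends to infinity. The ratio is at least of order $(\log S)^{2k}$ when the second term of (\ref{rho}) dominates.
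\end{proposition}

\subsection{Special cases}

For non-integer $k$, the second term of (\ref{rho}) has order $(m/S)^2\{S/(n\log m)\}^{2k}$. Comparing it with $1/n$ shows when the sandwich variance describes the attainable precision. Table \ref{tab} gives the outcome.

\begin{table}[h]
\centering
\caption{Sample sizes for uniform consistency (Corollary \ref{cons}), and for the minimax risk to equal the sandwich term (Theorem \ref{main} with $m\ge cS$)}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Exponent & Uniform consistency & $\rho_n^2\sim v/n$\\
\hline
Integer $k$ & if $n\gg S^{1-1/k}$ & if $n\gg S$\\
Non-integer $k>1/2$ & iff $n\gg S/\log S$ & iff $n\gg(S/\log S)^{2k/(2k-1)}$\\
$0<k\le1/2$ & iff $n\gg S/\log S$ & never\\
\hline
\end{tabular}
\end{table}

The first row contains the DPD ($k=1$) and Pearson's chi-square ($k=2$). The last row contains the Hellinger distance. The GSB triplets $(0.8,-0.5,-4)$ and $(0.4,-0.4,-4)$, which did well in the simulations of \cite{bb}, have $k=0.9$ and $k=0.76$. For them the power of $S/\log S$ in the last column is $2.25$ and about $2.92$, respectively.

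\begin{example}[Hellinger distance]
Take $k=1/2$ and $w\equiv1$, so that $D(g,f)=4(1-\sum\sqrt{gf})$. Divide the cells into two equal halves, and let $f_\theta=e^{\pm\theta}/(S\cosh\theta)$ on them, with $|\theta|\le1$. Let $g_0$ have $m/2$ empty cells in each half, where $m\le S/2$, and be uniform elsewhere. Then
\[
\sum\sqrt{g_0f_\theta}=(1-m/S)^{1/2}\{(1+\operatorname{sech}\theta)/2\}^{1/2}.
\]
Hence $\theta_0=0$, $J=(1-m/S)^{1/2}$, $v=1$ and $\gamma=2m/\sqrt{S-m}$, and (A1)--(A4) hold. Under (A5), the local minimax risk is asymptotically
\[
\frac1n\Big\{1+\Lambda_{1/2}^2\,\frac{m^2}{(S-m)\log m}\Big\},\qquad \Lambda_{1/2}^2\approx0.0785 .
\]
The factor in braces does not involve $n$. Once $m\gg\sqrt{S\log S}$, the sandwich term is a vanishing fraction of the risk, however quickly the sample size grows.
\end{example}

\section{An application to power sums}

For $0<k<1$, Jiao et al.\ \cite{jvhw} found the minimax rate for estimating $\sum_xg^k(x)$. Under growth conditions on $n$ and $S$, it is $S^2/(n\log n)^{2k}$, with an additional term $S^{2-2k}/n$ when $k>1/2$. Our lemmas give the constant in the first term. No model or neighbourhood is involved here.

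\begin{theorem}\label{power}
Let $0<k<1$, $S\to\infty$ and $n\gg S/\log S$. If $k>1/2$, suppose also that $n\ll(S/\log S)^{2k/(2k-1)}$. Then
\[
\inf_{\hat\tau}\sup_gE_g\Big(\hat\tau-\sum_xg^k(x)\Big)^2\sim\frac{\Lambda_k^2\,S^2}{(4n\log S)^{2k}},
\]
where the supremum is over all densities on $\{1,\dots,S\}$.
\end{theorem}

For $k=1/2$, the right side is about $0.0196\,S^2/(n\log S)$.

\section{Concluding remarks}

The exponent of an extended Bregman divergence affects how well its best fitting parameter can be learned. In the large tables considered here, a non-integer exponent adds a term to the sandwich variance that no estimator can remove, and we have found this term exactly. There is no conflict with the limit theorem of \cite{bb}, in which the model and the true distribution are fixed.

Our conditions require comparable model probabilities and a fixed number of parameters, so they do not cover the Poisson and geometric models. The results are asymptotic, the function $G$ is not given in closed form, and we make no claim about small samples. Natural next steps are a data-based choice of $\sigma$ when $\log m$ is unknown, and the limiting risk when $n$ is of exact order $S/\log S$.

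\appendix
\section{Proofs}

Constants may change from line to line. They may depend on the fixed quantities of Section 2 and on auxiliary fixed numbers such as $\delta$ and $K$, but not on $n$. Complex powers are principal values. The spectrum of a function is the support of its Fourier transform.

\subsection{Proof of Lemma \ref{approx}}

Let $\chi$ be a real even Schwartz function with spectrum in $(-\frac12,\frac12)$, whose Fourier transform equals one near the origin. Put $G_0=|\cdot|^{2k}*\chi$ and $E_0=|\cdot|^{2k}-G_0$. By the Paley--Wiener--Schwartz theorem, $G_0$ is entire of type at most $1/2$. It and its derivatives grow at most polynomially on $\mathbb R$. The function $\chi$ has integral one, and all its higher moments vanish. Taylor expansion of $|\xi-t|^{2k}$ on $|t|\le|\xi|/2$ therefore shows that $E_0(\xi)$ decays faster than every power of $|\xi|$.

Let $\omega$ be the square of the Fourier transform of a smooth even probability density supported in $(-\frac12,\frac12)$. Then $\omega_\epsilon(\xi)=\omega(\epsilon\xi)$ is an even Schwartz function with spectrum in $(-\epsilon,\epsilon)$. It satisfies $0\le\omega_\epsilon\le1$, and it tends to one locally uniformly as $\epsilon\to0$.

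(a) Choose $G_*$ in (\ref{bern}) whose error $E_*=|\cdot|^{2k}-G_*$ is bounded by $\Lambda_k+\epsilon$. By symmetrization we may take it even and real on $\mathbb R$. The function $G_1=G_0+(G_*-G_0)\omega_\epsilon$ has type at most $1+\epsilon$, and its error is
\[
(1-\omega_\epsilon)E_0+\omega_\epsilon E_* .
\]
This decays faster than every power, and its supremum is at most $\Lambda_k+o(1)$ as $\epsilon\to0$. Put $G(z)=(1+2\epsilon)^{2k}G_1(z/(1+2\epsilon))$. For small $\epsilon$ its error is at most $\Lambda_k+\delta$, and its type is strictly less than one.

It follows that $(1+z)^Ke^{iz}(G(z)-z^{2k})$ is bounded on the positive real and positive imaginary axes. It is holomorphic in the quadrant between them, continuous on the closure, and of at most exponential growth. By the Phragm\'en--Lindel\"of theorem it is bounded in the quadrant. Conjugation gives the estimate in the fourth quadrant.

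(b) Let $\mathcal B$ be the space of real Schwartz functions with spectrum in $(-1,1)$. For $h\in\mathcal B$, the function $G_0+h$ is admissible in (\ref{bern}). Hence $E_0$ is at distance at least $\Lambda_k$ from $\mathcal B$ in $C_0(\mathbb R)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_0$ of norm one that annihilates $\mathcal B$ and has $\int E_0\,d\nu_0\ge\Lambda_k$.

For $\epsilon<1/2$, put $\nu_1=\omega_\epsilon\nu_0$. This measure has norm at most one and finite moments of all orders. The function $G_0\omega_\epsilon$ belongs to $\mathcal B$. So do the real and imaginary parts of $e^{it\xi}\omega_\epsilon(\xi)$ for $|t|\le1-\epsilon$. Thus the Fourier transform of $\nu_1$ vanishes for these $t$, and
\[
\int|\xi|^{2k}d\nu_1=\int E_0\,\omega_\epsilon\,d\nu_0\longrightarrow\int E_0\,d\nu_0\qquad(\epsilon\to0).
\]
For small $\epsilon$, the image of $\nu_1$ under $\xi\mapsto(1-\epsilon)\xi$ is the required measure. \qed

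\subsection{Two lemmas on a single Poisson count}

\begin{lemma}\label{moments}
Let $P$ be a Poisson variable with mean $\mu\ge0$, and let $\phi$ and $\sigma$ be as in (\ref{phi}). For every $K>0$ and all large $m$,
\begin{align}
|E\phi(P)-\mu^k|&\le\sigma^{-2k}\min\{\Lambda_k+\delta,\ C(1+\sigma^2\mu)^{-K}\},\label{m1}\\
\Var\phi(P)&\le C(1+\mu)^{2k-1}+Cm^{1-\delta/2},\label{m2}\\
\Var\{\phi(P)-k\mu^{k-1}P\}&\le C\mu^{2k-2}(1+\mu^{-k})+Cm^{1-\delta/2}(1+\sigma^2\mu)^{-K}\quad(\mu>0).\label{m3}
\end{align}
For integer $k$, the bias is zero, the terms containing $m$ may be omitted, and $\Var\phi(P)\le C(\mu^{2k-1}+\mu^k)$.
\end{lemma}

\begin{proof}
The $i$-th factorial moment of $P$ is $\mu^i$. By absolute convergence, $E\phi(P)=F(\mu)$, where $F(z)=\sigma^{-2k}G(\sigma\sqrt z)$ is entire. Lemma \ref{approx}(a) now gives (\ref{m1}).

For the variances we may assume $\mu>0$. We use a form of the classical Charlier expansion. Let $W$ have density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$, and put $\zeta=\mu+\sqrt\mu\,W$. Then
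\[
E(1+s)^P(1+t)^P=e^{\mu(s+t+st)}=Ee^{s\zeta+t\bar\zeta}.
\]
Comparing coefficients shows that the unbiased estimator of a real polynomial $h(\mu)$ has second moment $E|h(\zeta)|^2$. Apply this to the Taylor polynomials of $F(z)-b_0-b_1z$, for real $b_0,b_1$. By Cauchy's estimates they have a common majorant of exponential growth. Fatou's lemma and dominated convergence give
\begin{equation}\label{iso}
E\{\phi(P)-b_0-b_1P\}^2\le E|F(\zeta)-b_0-b_1\zeta|^2 .
\end{equation}

Write $\sqrt\zeta=\xi_1+i\xi_2$. The identity
\[
\mu|W|^2=|\zeta-\mu|^2=(\xi_1^2+\xi_2^2-\mu)^2+4\mu\xi_2^2
\]
shows that $|\xi_2|\le|W|/2$. Also $|\zeta|\ge\sqrt\mu(\sqrt\mu-|W|)$, so $\sqrt\mu\le|\sqrt\zeta|+|W|$. Hence
\[
1+\sigma\sqrt\mu\le(1+\sigma|\sqrt\zeta|)(1+\sigma|W|).
\]
By Lemma \ref{approx}(a), for $\sigma\ge1$,
\begin{align*}
E|F(\zeta)-\zeta^k|^2
&\le C(1+\sigma^2\mu)^{-K}\int_0^\infty(1+\sigma t)^{2K}e^{\sigma t-t^2}\,t\,dt\\
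&\le C(1+\sigma^2\mu)^{-K}\sigma^{4K+1}e^{\sigma^2/4}
\le Cm^{1-\delta/2}(1+\sigma^2\mu)^{-K}.
\end{align*}
For integer $k$ the left side is zero.

For every complex $z$, we have $|(1+z)^k-1-kz|\le C(|z|^2+|z|^{k+2})$. Taking $z=W/\sqrt\mu$ gives
\[
E|\zeta^k-\mu^k-k\mu^{k-1}(\zeta-\mu)|^2\le C\mu^{2k-2}(1+\mu^{-k}).
\]
This implies $E|\zeta^k-\mu^k|^2\le C(1+\mu)^{2k-1}$ for $\mu\ge1$, and the same bound is immediate for $\mu\le1$. With (\ref{iso}), these estimates prove (\ref{m2}) and (\ref{m3}). The last claim follows from the binomial expansion of $\zeta^k$.
\end{proof}

\begin{lemma}\label{priors}
Let $k$ be a non-integer and $0<\delta<\min(1,\Lambda_k)$. For all large $m$, there are probability measures $\pi_+$ and $\pi_-$ on $[0,\infty)$ with equal means such that
\[
\Delta:=\frac12\int\mu^k\,d(\pi_+-\pi_-)\ge\frac{(1-m^{-\delta})(\Lambda_k-\delta)}{\{4(1+3\delta)\log m\}^k},
\qquad \int\mu^r\,d\pi_\pm\le\frac{C}{(\log m)^r}.
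\]
The squared Hellinger distance between the corresponding Poisson mixtures is at most $Cm^{-1-\delta}$.
\end{lemma}

\begin{proof}
Put $\sigma_1^2=4(1+3\delta)\log m$, and take $\nu=\nu_+-\nu_-$ from Lemma \ref{approx}(b). Its Fourier transform vanishes near zero, so $\int d\nu=\int\xi^2d\nu=0$. Let $\Pi_\pm$ be the images of the probability measures $2\nu_\pm+(1-\|\nu\|)\delta_0$ under $\xi\mapsto\xi^2/\sigma_1^2$, where $\delta_0$ is the unit mass at zero. Let $\Pi_0$ give mass proportional to $j^{-r-2}$ to each integer $j\ge1$. Define
\[
\pi_\pm=(1-m^{-\delta})\Pi_\pm+m^{-\delta}\Pi_0 .
\]
The three claims about moments follow at once.

Let $p_j(\xi)=e^{-\xi^2}\xi^{2j}/j!$. For real $y$, we have $|p_j(\xi+iy)|=e^{2y^2}e^{-s}s^j/j!$ with $s=\xi^2+y^2$. The integral of $e^{-s}s^j/j!$ over $|\xi|\le1$ is at most $2$. Its integral over $|\xi|>1$ is at most $1$, as one sees by inserting the factor $|\xi|$ and changing the variable to $s$. Shifting the contour of the Fourier integral by $|t|/4$ therefore gives
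\[
|\hat p_j(t)|\le3e^{-t^2/8}\qquad(j\ge0,\ t\in\mathbb R).
\]
Put $d_j=\int p_j(\xi/\sigma_1)\,d\nu(\xi)$. By Fourier inversion and Lemma \ref{approx}(b),
\[
|d_j|\le\frac3{2\pi}\int_{|t|\ge\sigma_1}e^{-t^2/8}dt\le Cm^{-(1+3\delta)/2}.
\]
The Poisson mixtures of $\Pi_\pm$ have moments of every order, bounded uniformly in $m$, and their probabilities at $j$ differ by $2d_j$. Hence also $|d_j|\le C_K(1+j)^{-K}$ for every $K$. A weighted geometric mean of the two bounds, with $K$ large, gives
\[
d_j^2\le Cm^{-1-2\delta}(1+j)^{-r-5}.
\]
By Stirling's formula, the component $\Pi_0$ ensures that both mixtures of $\pi_\pm$ give $j$ a probability of at least $cm^{-\delta}(1+j)^{-r-3}$. Their squared Hellinger distance is thus at most
\[
C\sum_jm^{\delta}(1+j)^{r+3}d_j^2\le Cm^{-1-\delta}.\qedhere
\]
\end{proof}

\subsection{Linearization of the best fitting parameter}

Write $q=Sg$, $q_0=Sg_0$ and $y_0=q_0^k$. For any $y\in\mathbb R^S$, let $\Psi_y(\theta)$ be criterion (\ref{est}) divided by $w(1/S)$, with $S^{-k}y_x$ in place of $\phi(N_x)/N^k$. Let $T(y)$ minimize $\Psi_y$, so that $\theta^g=T(q^k)$. By (\ref{grad}),
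\[
\nabla\Psi_y(\theta)=\frac1S\sum_xh_\theta(x)\{(Sf_\theta(x))^k-y_x\},\qquad
h_\theta=\frac{w(f_\theta)}{k\,w(1/S)}(Sf_\theta)^{1-k}u_\theta .
\]
By (A1) and (A2), $h_\theta(x)$ and its derivatives in $\theta$ up to order $p+1$ are uniformly bounded. By (A3), the eigenvalues of $J_0=J/w(1/S)$ are at least $2c$. Define
\[
a_x=e^TJ_0^{-1}h_{\theta_0}(x),\qquad \Lin y=\frac1S\sum_xa_xy_x .
\]
Put $\ell(x)=ka_xq_0^{k-1}(x)$ outside $\Z$, and $\ell=0$ on $\Z$. Under (A1)--(A4), $a$ and $\ell$ are bounded, and
\[
v=\Var_{g_0}\ell(X),\qquad \gamma=S^{k-1}\sum_{\Z}|a_x| .
\]
For non-integer $k$, it follows that $\rho_n^2\asymp n^{-1}+\kappa_n^2$, where $\kappa_n=(m/S)L^{-k}$. Under (A5), $\kappa_n\to0$.

We use the seminorm
\[
\|y\|_*=\sup_\theta\Big|\frac1S\sum_xy_xh_\theta(x)\Big|+\sup_\theta\Big|\frac1S\sum_xy_x\nabla h_\theta(x)\Big|\le\frac CS\sum_x|y_x| .
\]
On a box in $\mathbb R^p$, the Sobolev inequality $\sup|h|\le C\sum_{|i|\le p}\int|\partial^ih|$ holds. For a random vector $Y$ with independent centred coordinates, it gives
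\begin{equation}\label{sob}
E\|Y\|_*^2\le\frac C{S^2}\sum_xEY_x^2,\qquad
E\|Y\|_*^4\le\frac C{S^4}\Big\{\Big(\sum_xEY_x^2\Big)^2+\sum_xEY_x^4\Big\}.
\end{equation}

\begin{lemma}\label{lin}
Assume (A1)--(A3) and $q_0\le C$. There is an $\epsilon_0>0$ such that, if $\|y-y_0\|_*$ and $\|y'-y_0\|_*$ are at most $\epsilon\le\epsilon_0$, then
\[
|e^TT(y)-e^TT(y')-\Lin(y-y')|\le C\epsilon\|y-y'\|_* ,
\]
where $C$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
Let $\theta=T(y)$ and $\theta'=T(y')$. By (A3) and the inequality $\Psi_y(\theta)\le\Psi_y(\theta_0)$,
\[
c|\theta-\theta_0|^2\le(\Psi_{y_0}-\Psi_y)(\theta)-(\Psi_{y_0}-\Psi_y)(\theta_0)\le\epsilon|\theta-\theta_0| .
\]
The same holds for $\theta'$. Both points are thus within $\epsilon/c$ of $\theta_0$, and they are interior for small $\epsilon_0$. Their estimating equations give
\[
\nabla\Psi_{y'}(\theta)-\nabla\Psi_{y'}(\theta')=\frac1S\sum_xh_\theta(x)(y_x-y'_x).
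\]
The left side equals $\{J_0+O(\epsilon)\}(\theta-\theta')$. Replacing $h_\theta$ by $h_{\theta_0}$ changes the right side by $O(\epsilon\|y-y'\|_*)$. Solving for $\theta-\theta'$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}

All estimates are uniform over $g\in\U(\eta_n)$. Put $y=q^k$. Since $S^{-1}\sum|q-q_0|^r\le\eta_n$, we have $\|y-y_0\|_*\to0$. Extend the sample to an infinite sequence, so that the $N_x$ are independent Poisson variables with means $\mu_x=n'g(x)$.

Call a cell \emph{regular} if $x\notin\Z$ and $|q(x)-q_0(x)|\le q_0(x)/2$. On regular cells, $\mu_x\asymp n/S$ and $\sigma^2\mu_x\asymp L$. There are only $o(m)$ irregular cells outside $\Z$, and $q\le3|q-q_0|$ on every irregular cell. By (A5), we may fix $K$ so large that $SL^{-K}=o(m)$.

Put $\tilde y_x=(S/n')^k\phi(N_x)$, and write
\[
\tilde y-y=b+Y+Q .
\]
Here $b=E\tilde y-y$. The vector $Y$ has coordinates $kq^{k-1}(x)S(N_x-\mu_x)/n'$ on regular cells and zero elsewhere. The remainder $Q$ has independent centred coordinates.

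\emph{The bias.} For integer $k$, $b=0$. Otherwise, use the first bound of (\ref{m1}) on irregular cells and the second on regular cells. This gives $\|b\|_*=O(\kappa_n)$ and
\begin{equation}\label{bias}
|\Lin b|\le\frac{S^{k-1}}{(n'\sigma^2)^k}\Big\{(\Lambda_k+\delta)\sum_\Z|a_x|+o(m)\Big\}
=\frac{(\Lambda_k+\delta+o(1))\,\gamma}{\{4(1-\delta)n\log m\}^k}.
\end{equation}

\emph{The remainder.} Use (\ref{m2}) on irregular cells and (\ref{m3}) on regular cells. By (\ref{sob}),
\[
E\|Q\|_*^2\le C\Big[\Big(\frac Sn\Big)^{2k}\frac{m^{2-\delta/2}}{S^2}
+\frac{\mathbf 1_{\{k>1/2\}}}{nS}\sum_{\rm irregular}q^{2k-1}(x)
+\frac S{n^2}\Big\{1+\Big(\frac Sn\Big)^k\Big\}\Big],
\]
where the middle term is omitted if $k\le1/2$. Suppose that $k$ is not an integer. The first term is $\kappa_n^2(\log m)^{2k}m^{-\delta/2}=o(\kappa_n^2)$. By Jensen's inequality, the second is at most $C\eta_n^{(2k-1)/r}/n=o(1/n)$.

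The third term is $o(1/n)$ along any subsequence on which $n/S\to\infty$. Along a subsequence on which $n/S$ is bounded, $L=O(\log m)$, so by (A5) $\kappa_n$ is at least a constant times a negative power of $\log m$. Since $S/n=o(\log m)$, the third term is then $O((\log m)^{k+2}/m)=o(\kappa_n^2)$.

For integer $k$, the factor $m^{2-\delta/2}$ is replaced by $m$, and all three terms are $o(1/n)$ because $n/S\to\infty$. In every case, $E\|Q\|_*^2=o(\rho_n^2)$.

\emph{The linear term.} By (\ref{sob}), $E\|Y\|_*^4=O(n^{-2})$. Put $U=(N-n')/n'$. Let $\ell_g(x)=ka_xq^{k-1}(x)$ on regular cells, and $\ell_g=0$ elsewhere. Then
\[
\Lin(Y-kUy)=\frac1{n'}\sum_x\{\ell_g(x)-k\Lin y\}(N_x-\mu_x).
\]
The function $\ell_g$ is bounded, and $|\ell_g-\ell|\le C|q-q_0|$. Moreover, $\sum|g-g_0|\to0$ and $k\Lin y=\sum g_0\ell+o(1)$. The displayed variable therefore has mean zero and variance $(v+o(1))/n$.

\emph{Conclusion.} The event $\mathcal A=\{|N-n'|\le n^{2/3}\}$ fails with probability $O(e^{-cn^{1/3}})$. On $\mathcal A$, we have $\hat\theta_\delta=T(\hat y)$ with $\hat y=(1+U)^{-k}\tilde y$. Expanding the factor gives
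\[
\hat y-y=b+(Y-kUy)+Q',\qquad
\|Q'\|_*\le\|Q\|_*+Cn^{-1/3}\|\tilde y-y\|_*+Cn^{-2/3}.
\]
Hence $E(\|Q'\|_*^2\mathbf 1_{\mathcal A})=o(\rho_n^2)$ and $E(\|\hat y-y\|_*^2\mathbf 1_{\mathcal A})=O(\rho_n^2)$.

Fix $\epsilon_1\le\epsilon_0$. Apply Markov's inequality with the fourth moment of $Y$ and the second moment of $Q'$. The probability that $\mathcal A$ fails or that $\|\hat y-y_0\|_*>\epsilon_1$ is then $O(n^{-2})+o(\rho_n^2)$. Since $\Theta$ is bounded, this event contributes $o(\rho_n^2)$ to the risk. On its complement Lemma \ref{lin} applies, so
\[
\big\{E(e^T\hat\theta_\delta-e^T\theta^g)^2\big\}^{1/2}\le\big\{(\Lin b)^2+v/n\big\}^{1/2}+(C\epsilon_1+o(1))\rho_n .
\]
Let $\epsilon_1\to0$ after $n\to\infty$. By (\ref{bias}), the claim follows for $\delta$ small enough. \qed

\subsection{Proof of Theorem \ref{main}(i)}

Suppose first that $k$ is not an integer. Fix $\delta$ as in Lemma \ref{priors} and $H>0$, and put $n''=n+n^{2/3}$.

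\emph{The prior.} Let $s$ be a uniform random sign. Independently, let $t$ have density $H^{-1}\cos^2(\pi t/2H)$ on $[-H,H]$. Given $s$, draw $\mu_x$ for $x\in\Z$ independently, from $\pi_+$ if $s\operatorname{sgn}(a_x)=1$ and from $\pi_-$ otherwise, with $\operatorname{sgn}(0)=1$. Put $\bar\ell=\ell-\sum g_0\ell$ and
\[
\tilde g(x)=\begin{cases}g_0(x)\{1+t\bar\ell(x)/\sqrt{nv}\},&x\notin\Z,\\ \mu_x/n'',&x\in\Z,\end{cases}
\qquad M=\sum_\Z\frac{\mu_x}{n''},\qquad g=\frac{\tilde g}{1+M}.
\]
For large $n$, $g$ is a density. Since $\pi_\pm$ have equal means, $\bar M=E(M\mid s)$ is not random. By Lemma \ref{priors},
\begin{equation}\label{mass}
\bar M=O\Big(\frac m{n\log m}\Big)=o(1),\qquad
M-\bar M=O_P\Big(\frac{\sqrt m}{n\log m}\Big)=o_P(n^{-1/2}).
\end{equation}
The cells of $\Z$ contribute $O_P(mL^{-r})$ to $\sum|q-q_0|^r$. Since $r\ge2$, the other cells contribute $O_P(S/n+S\bar M)=o_P(m)$. Thus $g\in\U(\eta)$ with probability tending to one.

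\emph{The target.} Put $y=q^k$ and $\bar y=(1+\bar M)^{-k}y_0$. By (\ref{mass}), uniformly in $x$,
\[
y_x-\bar y_x=\begin{cases}kq_0^k(x)\,t\bar\ell(x)/\sqrt{nv}+o_P(n^{-1/2}),&x\notin\Z,\\ (1+o_P(1))(S\mu_x/n'')^k,&x\in\Z.\end{cases}
\]
Hence $\|y-\bar y\|_*=O_P(\rho_n)$, while $\|\bar y-y_0\|_*\to0$. The cells outside $\Z$ contribute $t\sqrt{v/n}+o_P(n^{-1/2})$ to $\Lin(y-\bar y)$. Given $s$, the sum $\sum_\Z a_x\mu_x^k$ has mean equal to a constant plus $s\Delta\sum_\Z|a_x|$. Its standard deviation is $O(\sqrt m(\log m)^{-k})$, because $r\ge2k$. By Lemma \ref{lin}, there are non-random numbers $\tau_n$ such that
\begin{equation}\label{target}
e^T\theta^g=\tau_n+\tau+o_P(\rho_n),\qquad \tau=t\sqrt{v/n}+s\,\frac{\gamma\Delta}{(n'')^{k}}.
\end{equation}
Here $|\tau|\le C\rho_n$.

\emph{The Bayes risk.} Suppose that we observe independent Poisson counts with means $n''\tilde g(x)$. Given $\tilde g$ and their total, they can be arranged at random into a sample from $g$. The total is at least $n$ with probability tending to one.

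Take any estimator whose maximum risk over $\U(\eta)$ is $R$. Apply it to the first $n$ of these observations, subtract $\tau_n$, and truncate the result to $[-C\rho_n,C\rho_n]$. If there are fewer than $n$ observations, return zero. Call the result $\tilde\tau$. Both $\tau$ and $\tilde\tau$ are bounded by $C\rho_n$, so events of vanishing probability contribute $o(\rho_n^2)$ to their mean square difference. By (\ref{target}),
\begin{equation}\label{reduce}
\{E(\tilde\tau-\tau)^2\}^{1/2}\le\sqrt R+o(\rho_n).
\end{equation}

The pair formed by $t$ and the counts outside $\Z$ is independent of the pair formed by $s$ and the counts in $\Z$. Hence $t$ and $s$ are independent given all the counts, and
\[
E(\tilde\tau-\tau)^2\ge\frac vn\,E\Var(t\mid\text{counts})+\frac{\gamma^2\Delta^2}{(n'')^{2k}}\,E\Var(s\mid\text{counts}).
\]
The van Trees inequality \cite{gl} bounds a Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. For $t$, these two quantities are $1+o(1)$ and $\pi^2/H^2$. The first expected variance is therefore at least $(1+\pi^2/H^2)^{-1}-o(1)$.

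By Lemma \ref{priors}, the laws of the counts in $\Z$ under the two signs have squared Hellinger distance at most $Cm^{-\delta}$. The second expected variance thus tends to one. Combining these bounds with (\ref{reduce}), and then letting $H\to\infty$ and $\delta\to0$, proves (i).

For integer $k$, the same argument applies with all $\mu_x=0$. The final sentence of the theorem follows from (i) and (ii) by a diagonal argument, since $R_n(\eta)$ is nondecreasing in $\eta$. \qed

\subsection{Proof of Corollary \ref{cons}}

For sufficiency, use $\hat\theta_\delta$ with $S$ in place of $m$. For small $\eta$, every $g\in\mathcal V(\eta)$ has $\|y-y_0\|_*\le\epsilon_0/2$. By Lemma \ref{moments} and (\ref{sob}), uniformly over $\mathcal V(\eta)$,
\[
E\|\tilde y-y\|_*^2\le C\begin{cases}n^{-1}+\{S/(n\log S)\}^{2k}+(S/n)^{2k}S^{-\delta/2},&k\text{ not an integer},\\ n^{-1}+S^{k-1}/n^k,&k\text{ an integer}.\end{cases}
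\]
Under the stated conditions this tends to zero, and so $\|\hat y-y\|_*\to0$ in probability. Lemma \ref{lin} and the boundedness of $\Theta$ give the claim.

For necessity, note that $v\ge c$ and $|a_x|\le C$ imply $S^{-1}\sum|a_x|\ge c'>0$. Form $g_1$ from $f_{\theta_0}$ by emptying the $\lceil\epsilon S\rceil$ cells with the largest $|a_x|$ and renormalizing. This changes the gradient and Hessian of $\Psi$ by $O(\epsilon)$, uniformly on $\Theta$. It therefore changes the minimizer, the $a_x$ and $v$ by $O(\epsilon)$. For a small fixed $\epsilon$, the Hessian stays positive definite on a fixed ball about $\theta_0$, and the criterion stays separated from its minimum outside that ball. Thus $g_1$ satisfies (A3) and (A4), with new constants. For small $\epsilon$, its neighbourhood $\U(1)$ also lies in $\mathcal V(\eta)$.

Suppose that, along a subsequence, $n=O(S/\log S)$ and the minimax risk $R$ tends to zero. Choose $n_1\ge n$ such that $L_1=(n_1\log S)/S\to\infty$ and $L_1^{2k}R\to0$. The minimax risk with $n_1$ observations is at most $R$. By Theorem \ref{main}(i) at $g_1$, it is at least a positive constant times $L_1^{-2k}$. This is a contradiction. \qed

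\subsection{Proof of Proposition \ref{plug}}

Choose $\Z'\subset\Z$ on which $a_x$ has one sign and $\sum_{\Z'}|a_x|\ge\frac12\sum_\Z|a_x|$. Let $g=1/n$ on $\Z'$, and $g=(1-|\Z'|/n)g_0$ elsewhere. Then $\max|q-q_0|=O(S/n)$, so $g\in\U(\eta)$ for large $n$. Let $N_x$ now denote the counts in the full sample, and put $\hat q(x)=SN_x/n$. The usual estimator is $T(\hat q^k)$.

Outside $\Z$,
\[
\hat q^k-q^k=kq^{k-1}(\hat q-q)+O((\hat q-q)^2).
\]
The linear part enters $\|\cdot\|_*$ through centred averages of $n$ independent bounded terms, so the Sobolev inequality bounds its seminorm by $O_P(n^{-1/2})$. The quadratic part has seminorm $O_P(S/n)$. Both are $o_P((S/n)^k)$.

On $\Z'$ we have $\hat q^k-q^k=(S/n)^k(N_x^k-1)$, and on $\Z\setminus\Z'$ the difference is zero. For $x\in\Z'$, $EN_x^k$ tends to the $k$-th moment $c_k$ of a Poisson variable with mean one. Jensen's inequality gives $c_k<1$. The variables $N_x^k$ have bounded variances. Their covariances are nonpositive, since $E(N_{x'}^k\mid N_x)$ is nonincreasing in $N_x$ for $x'\ne x$. By Chebyshev's inequality and Lemma \ref{lin},
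\[
e^TT(\hat q^k)-e^T\theta^g=\Big(\frac Sn\Big)^k\Big\{\frac{c_k-1}{S}\sum_{\Z'}a_x+o_P(1)\Big\}.
\]
The non-random term in braces is bounded away from zero. The statements about the ratio follow from $\rho_n^2\asymp n^{-1}+\{S/(n\log S)\}^{2k}$. \qed

\subsection{Proof of Theorem \ref{power}}

Put $B_n=S(4n\log S)^{-k}$. For the upper bound, take $m=S$ in (\ref{phi}) and consider $(n')^{-k}\sum_x\phi(N_x)$. By (\ref{m1}), its absolute bias is at most $(\Lambda_k+\delta+o(1))(1-\delta)^{-k}B_n$. By (\ref{m2}) and concavity, its variance is at most
\[
Cn^{-2k}S^{2-\delta/2}+C\,\mathbf 1_{\{k>1/2\}}S^{2-2k}/n=o(B_n^2).
\]
Returning zero when $N>n$ adds $O(S^2e^{-cn^{1/3}})=o(B_n^2)$ to the risk. Now let $\delta\to0$.

For the lower bound, take $m=S-1$ in Lemma \ref{priors}. Draw a uniform sign $s$, and then draw $\mu_2,\dots,\mu_S$ independently from $\pi_s$. Put $\tilde g=(1,\mu_2/n'',\dots,\mu_S/n'')$, $M=\sum\mu_x/n''$ and $g=\tilde g/(1+M)$. The bounds (\ref{mass}) hold, and $\sqrt S/(n\log S)=o(B_n)$ because $k<1$. Hence, for some non-random $\tau_n$,
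\[
\sum_xg^k(x)=(1+M)^{-k}\Big\{1+(n'')^{-k}\sum_{x\ge2}\mu_x^k\Big\}=\tau_n+s\,\frac{m\Delta}{(n'')^k}+o_P(B_n).
\]
The truncation argument leading to (\ref{reduce}) applies with $B_n$ in place of $\rho_n$, and again $E\Var(s\mid\text{counts})\to1$. The minimax risk is therefore at least $(1-o(1))m^2\Delta^2n^{-2k}$. Letting $\delta\to0$ completes the proof. \qed

\end{document}
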